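\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{Necessary and sufficient conditions\\ for Blackwell's theorem at low rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The renewal theorems of Blackwell and of Erd\H{o}s, Feller and Pollard are studied when the interarrival distribution changes with the horizon. Under a Lindeberg-type condition, and for windows of any length that is small relative to the horizon, they hold at all times proportional to the horizon if and only if two quantities vanish: a sum over the complex roots of a truncated Lotka equation, and a single-jump term. The proof rests on two-sided error bounds, with absolute constants, for bounded interarrival times. When the normalized interarrival times are uniformly integrable and the windows are of the order of their mean, the criterion is an explicit condition on the characteristic function, and the limits that arise when it fails are identified. The results are applied to level-triggered sampling of a random walk.
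\end{abstract}

\section{Introduction}

\subsection{Blackwell's theorem at low rates}
Let $(\tau_n)_{n\ge0}$ be a renewal process. That is, $\tau_0=0$ and the increments are independent copies of a random variable $\tau>0$, with distribution $F$, mean $\delta<\infty$ and characteristic function $\phi$. Let $U:=\sum_{n\ge0}F^{*n}$ be its renewal measure. When $F$ is fixed and $t\to\infty$,
\begin{equation}\label{classic}
U(t,t+h]\sim h/\delta .
\end{equation}
This is due to Blackwell \cite{bla} for non-arithmetic $F$ and any $h>0$, and to Erd\H{o}s, Feller and Pollard \cite{efp} for integer-valued $\tau$ with span one and $h=1$. The key renewal theorem and the limit law of the overshoot are among its consequences \cite{asm}.

Motivated by sensors that communicate rarely, Fellouris \cite{fel} considered the \textit{low-rate} regime, in which $F$ changes with $t$ and $\delta\to\infty$, $\delta=o(t)$. He showed that the elementary renewal theorem and Anscombe's theorem survive when suitable moments of $\tau/\delta$ are bounded, and asked which other classical results do so. For (\ref{classic}), moment conditions cannot be the answer. A non-arithmetic law may lie so close to a lattice that the difference is not felt by time $t$. Moreover, when $h$ is small relative to $\delta$, an unbounded number of lattices are relevant at once.

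We answer the question for (\ref{classic}). Consider any sequence of triples $(F,t,h)$, whose index we suppress, such that
\begin{equation}\tag{A0}\label{A0}
h=o(t)\qquad\text{and}\qquad \Exp[\tau;\,\tau>\eps t]=o(\delta)\quad\text{for every }\eps>0 .
\end{equation}
Our main result, Theorem \ref{main}, gives necessary and sufficient conditions for (\ref{classic}) to hold uniformly over the windows of length at most $h$ in $[\eps t,t]$, with error $o(h/\delta)$, for every $\eps>0$. There are two conditions. One says that a single long interarrival time does not create a spike in $U$. The other replaces non-arithmeticity. It says that for every $\eps>0$ and all small $\lambda>0$,
\[
\sum_{\rho}\frac{e^{-\eps t\re\rho}}{|1+h\rho|^{2}}\longrightarrow0,
\]
where $\rho$ runs over the non-real roots of $\Exp[e^{\rho\tau};\tau\le\lambda t]=1$ (taken modulo $2\pi i$ for the Erd\H{o}s--Feller--Pollard theorem). Behind this result is Theorem \ref{bounds}. For \textit{every} distribution with bounded support, it bounds the error in (\ref{classic}) from above and from below in terms of such a sum, with absolute constants.

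In the main cases of interest the roots can be eliminated. Suppose that $\delta=o(t)$, that $\Exp[\tau^{p+1}]=\calo(\delta^{p+1})$ for some $p>0$, and that $\delta(\delta/t)^p\ll h\le\delta$. Then the necessary and sufficient condition is the convergence of an explicit integral of $\exp(-\eps t|1-\phi|/\delta)$ (Corollary \ref{moment}). For windows of the order of $\delta$ the answer is simpler still. If $\tau/\delta$ is uniformly integrable and $\delta=o(t)$, then $U(t,t+a\delta]\to a$ for every $a>0$ if and only if
\begin{equation}\label{N}
\frac t\delta\;\inf_{1/A\le\delta\theta\le A}|1-\phi(\theta)|\longrightarrow\infty\qquad\text{for every }A>1 .
\end{equation}
When (\ref{N}) fails, the other subsequential limits of $U$ near $t$ are periodic measures, which we identify (Theorem \ref{macro}).

\subsection{Related work}
Uniform versions of Blackwell's theorem are due to Wang and Woodroofe \cite{wan} and Borovkov and Foss \cite{bor}. In the formulation of Tsirelson \cite{tsi}, they require a weakly compact, uniformly integrable family of distributions with a common span. Perturbed renewal equations are treated in Gyllenberg and Silvestrov \cite{gyl}. Uniform error bounds, under quantitative aperiodicity or smoothness assumptions, can be found in Blanchet and Glynn \cite{bg}, Bardet et al.\ \cite{bar} and Kahn et al.\ \cite{klw}. For rates of convergence when the distribution is fixed we refer to Boyer \cite{boy}.

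The compactness assumption keeps the family away from distributions with a different span, and it comes with windows comparable to the mean. Both restrictions fail at low rates, already in the example of Subsection \ref{sub13}. To our knowledge, neither a necessary and sufficient condition for arrays nor two-sided bounds such as those of Theorem \ref{bounds} have been given before.

Several of our tools are classical. The expansion of $U$ over the roots of $\Exp[e^{\rho\tau}]=1$ goes back to Lotka and was studied by Feller \cite{f41}. Its coefficients are the numbers $1/\Exp[\tau e^{\rho\tau}]$, which admit no uniform bound. We therefore work with the harmonic renewal measure \cite{got}. After multiplication by $x$, it has an expansion in which every coefficient is one. This is an instance of Newton's identities and of their extension to entire functions \cite{mun}. We return to $U$ by an exchangeability argument, and we obtain the converse from Schur's eigenvalue inequality \cite{sch}. Our single-jump condition is modelled on the one found by Caravenna and Doney \cite{car} for a fixed distribution with infinite mean.

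\subsection{Level-triggered sampling}\label{sub13}
In the scheme analyzed in \cite{fel}, a sensor observes a random walk and transmits each time the walk has gained $\Delta$ since the last transmission. Suppose that the increments have positive mean and finite, positive variance. Then $\tau/\delta\to1$ in probability as $\Delta\to\infty$, so the limiting distribution is arithmetic. We show that Blackwell's theorem, for windows of order $\delta$, holds if and only if $\delta\ll\sqrt t$, and that a theta function appears when $t/\delta^2$ has a finite, positive limit. For non-lattice increments, the same threshold governs the probability of a transmission in a single time slot.

\subsection{Summary}
Section \ref{sec2} contains the two-sided bounds. In Section \ref{sec3} we prove the main theorem, make its conditions explicit, and extend criterion (\ref{N}) to random walks. Section \ref{sec4} deals with level-triggered sampling, and Section \ref{sec5} lists what is left open.

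\section{Two-sided bounds in the renewal theorem}\label{sec2}

\subsection{Notation}
We treat two cases side by side, with no assumption on the span of $F$ in either.
\begin{itemize}
\item In the \textit{continuous case}, $F$ and $h>0$ are arbitrary, $m$ is Lebesgue measure and $\omega(z):=|1+hz|^{-2}$.
\item In the \textit{discrete case}, $\tau$ is integer-valued, $h=1$, $m$ is counting measure on $\mathbb Z$ and $\omega$ is the indicator of the strip $-\pi<\im z\le\pi$.
\end{itemize}
For a signed measure $Q$, a set $J\subset\mathbb R$ and a function $f$ we write
\[
\|Q\|_J:=\frac1h\sup\bigl\{|Q(x,x+y]|:\ x\in J,\ 0<y\le h\bigr\},\qquad \hat f(z):=\int e^{-zx}f(x)\,m(dx).
\]
Let $\nu(x):=\inf\{n:\tau_n>x\}$. The strong Markov property, and Wald's identity for the increments truncated at $y$, give the standard bounds
\begin{equation}\label{basic}
U[x,x+y]\le U[0,y]=\Exp[\nu(y)]\le \frac{2y}{\Exp[\tau\wedge y]},\qquad x\in\mathbb R,\ y>0 .
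\end{equation}

\subsection{The case of bounded interarrival times}
Suppose that $\Pro(\tau\le L)=1$. Then $M(z):=\Exp[e^{z\tau}]$ is an entire function of exponential type. By a \textit{root} we mean a solution of $M(\rho)=1$, counted with its multiplicity. All roots satisfy $\re\rho\ge0$. The only real one is $0$, and it is simple. We set
\[
Z(t):=\sum_{\rho\ne0}\omega(\rho)\,e^{-t\re\rho},\qquad \cE(t):=\|\delta U-m\|_{[t,\infty)} .
\]
Thus, $\cE(t)$ is the error in (\ref{classic}) from time $t$ onwards. We also need the one-sided error
\[
\cE^+(t):=\frac1h\sup\bigl\{(\delta U-m)(x,x+y]:\ t\le x\le t+L,\ 0<y\le h\bigr\}\ge0 .
\]

\begin{theorem}\label{bounds}
Suppose that $\Pro(\tau\le L)=1$ and $h\le L$.
\begin{enumerate}
\item[(i)] For every $t\ge0$,
\[
Z(2t+6L)\le4\,\cE(t)^2\qquad\text{and}\qquad Z(2t+6L)\le2\,\cE^+(t).
\]
\item[(ii)] If $t\ge b\ge L$ and $\zeta:=\max\{\sqrt{Z(t)},Z(t)\}$, then
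\[
\cE(t+3b)\le12\,\zeta+9\,(1+12\,\zeta)\sqrt{\frac{\Var[\tau]}{\delta\, b}} .
\]
\end{enumerate}
\end{theorem}

Part (ii) follows from two lemmas on the measure
\[
W(dx):=x\sum_{n\ge1}\frac{F^{*n}(dx)}{n},
\]
which is also the convolution of $U$ with $xF(dx)$. The first lemma expands $W$ over the roots.

\begin{lemma}\label{explicit}
Suppose that $\Pro(\tau\le L)=1$. In the discrete case, $W\{k\}=\sum_\rho\omega(\rho)e^{-\rho k}$ for $k\ge1$. In the continuous case,
\begin{equation}\label{trace}
\int f\,dW=\sum_\rho\hat f(\rho)
\end{equation}
for every continuous $f$ on $\mathbb R$, with compact support in $[0,\infty)$, whose second derivative is a finite measure. In both cases,
\begin{equation}\label{Wbound}
\|W-m\|_{[t+h,\infty)}\le12\max\{\sqrt{Z(t)},Z(t)\},\qquad t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
In the discrete case, $1-\Exp[w^\tau]=\prod(1-we^{-\rho})$, the product being over the roots in the strip. Taking logarithms and comparing the coefficients of $w^k$ gives the formula for $W\{k\}$, and (\ref{Wbound}) follows.

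In the continuous case, Hadamard's factorization theorem gives $\sum_{\rho\ne0}|\rho|^{-2}<\infty$ and
\[
1-M(z)=z\,e^{c_0+c_1z}\prod_{\rho\ne0}(1-z/\rho)\,e^{z/\rho}.
\]
Logarithmic differentiation yields, for $p>0$,
\[
\int e^{-px}\,W(dx)=\frac{M'(-p)}{1-M(-p)}=\frac1p-c_1+\sum_{\rho\ne0}\Bigl(\frac1{p+\rho}-\frac1\rho\Bigr).
\]
We divide by $p^2$ and use the uniqueness of Laplace transforms to obtain
\[
\int(x-y)^+\,W(dy)=\frac{x^2}2-c_1x+\sum_{\rho\ne0}\frac{e^{-\rho x}-1}{\rho^2},\qquad x\ge0,
\]
where the series converges uniformly. Integrating against $f''(dx)$ proves (\ref{trace}).

Now let $I=(x,x+y]$ with $x\ge t+h$ and $y\le h$, and let $\eta\in(0,1]$. The functions
\[
f_-:=\min\Bigl\{1,\frac{\dist(\cdot,I^c)}{\eta h}\Bigr\},\qquad f_+:=\Bigl(1-\frac{\dist(\cdot,I)}{\eta h}\Bigr)^+
\]
are supported in $[t,\infty)$ and satisfy $f_-\le1_I\le f_+$ and $|\hat f_\pm(0)-y|\le\eta h$. Moreover, $(1+h\rho)^2\hat f_\pm(\rho)$ is the transform of $f_\pm+2hf_\pm'+h^2f_\pm''$, a measure of total variation at most $(3+4+4/\eta)h\le11h/\eta$. Hence (\ref{trace}) gives
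\[
|W(I)-y|\le h\,(\eta+11Z(t)/\eta).
\]
Letting $\eta$ tend to $\min\{1,\sqrt{Z(t)}\}$ proves (\ref{Wbound}).
\end{proof}

The second lemma compares $W$ with $\delta U$. Its bound does not deteriorate as $h\to0$, although no smoothness of $F$ is assumed.

\begin{lemma}\label{compare}
If $\Pro(\tau\le L)=1$, $h\le L\le b$ and $s\ge4b$, then
\[
\|\delta U-W\|_{\{s\}}\le9\sqrt{\frac{\Var[\tau]}{\delta\, b}}\;\|W\|_{[s-2b,\,s]} .
\]
\end{lemma}

\begin{proof}
Let $I=(s,s+y]$ with $y\le h$. By the definition of $W$,
\begin{equation}\label{c1}
|(\delta U-W)(I)|\le\sum_{n\ge1}\frac1n\,\Exp\bigl[|\tau_n-n\delta|;\ \tau_n\in I\bigr].
\end{equation}
We cut the increments into i.i.d.\ blocks at the indices
\begin{equation}\label{blocks}
\nu_0:=0,\qquad\nu_j:=\min\{k:\ \tau_k-\tau_{\nu_{j-1}}>b\},
\end{equation}
and we set
\[
D_j:=\max_{\nu_{j-1}\le k\le\nu_j}|\tau_k-\tau_{\nu_{j-1}}-(k-\nu_{j-1})\delta| .
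\]
Since $\tau_{\nu_1}\le2b$, Doob's inequality and Wald's identities give $\Exp[D_1]\le2\sqrt{2b\,\Var[\tau]/\delta}$.

Fix $n$. On $\{\tau_n\in I\}$, the first $n$ increments consist of at most $(s+h)/b$ complete blocks, followed by increments whose sum is at most $b$. Therefore, on this event,
\[
|\tau_n-n\delta|\le\sum_{1\le j\le(s+h)/b}D_j\,1\{\nu_j\le n\}+D_1^*,
\]
where $D_1^*$ is the value of $D_1$ after the order of the first $n$ increments has been reversed. This reversal preserves $\tau_n$ and the law of the process. Exchanging blocks $1$ and $j$ preserves the event $\{\nu_j\le n,\ \tau_n\in I\}$ and the law of the process. Thus, each term on the right has expectation over $\{\tau_n\in I\}$ at most $\Exp[D_1;\tau_n\in I]$. The number of terms is at most $(s+h)/b+1\le3s/(2b)$.

Finally, $\tau_n\in I$ forces $n>\nu_1$. Writing $n=\nu_1+k$ and using $1/n\le1/k$ and the strong Markov property, we obtain
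\[
\sum_{n\ge1}\frac1n\,\Exp[D_1;\tau_n\in I]\le\Exp\Bigl[D_1\sum_{k\ge1}\frac{F^{*k}(I-\tau_{\nu_1})}k\Bigr]\le\Exp[D_1]\,\frac{h\,\|W\|_{[s-2b,s]}}{s/2}.
\]
Substituting in (\ref{c1}) proves the lemma, since $6\sqrt2<9$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounds}]
(ii) If $s\ge t+3b$, then $s\ge4b$ and $s-2b\ge t+h$. It remains to combine (\ref{Wbound}) with Lemma \ref{compare}.

(i) In the continuous case let $T:=t+2L$ and $g(s):=h^{-1}e^{-(s-T)/h}1\{s>T\}$. In the discrete case let $T:=\lfloor t+2L\rfloor+1$ and $g:=1_{\{T\}}$, and consider only the roots in the strip. In both cases $T\le t+3L$, $\hat g(0)=1$ and
\[
|\hat g(\rho)|^2=\omega(\rho)\,e^{-2T\re\rho}.
\]
Let $\pi(dy):=\delta^{-1}\Pro(\tau\ge y)\,m(dy)$, $y>0$, which is a probability measure on $(0,L]$. Define
\[
G(a):=\delta\int g(a+v)\,U(dv),\qquad k(x,y):=\Exp[G(x+\tau-y)\mid\tau\ge y].
\]
By (\ref{basic}), $k$ is bounded. Let $K$ be the operator on $L^2(\pi)$ with kernel $k$. Decomposing according to the last renewal $v\le s-x$ and substituting $y=x+v+\tau-s$, we find that for bounded $f$,
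\begin{align*}
\int g(s)\,\Exp\bigl[f(x+\tau_{\nu(s-x)}-s)\bigr]\,m(ds)
&=\int\Exp\Bigl[\int_{(0,\tau]}g(x+v+\tau-y)f(y)\,m(dy)\Bigr]U(dv)\\
&=Kf(x).
\end{align*}
Summing the increments of $e^{z\tau_n}$ up to $\nu(s)$ gives
\[
\Exp[e^{z\tau_{\nu(s)}}]=1+(M(z)-1)\int_{[0,s]}e^{zv}\,U(dv).
\]
Hence, with $e_z(x):=e^{zx}$,
\[
Ke_z(x)=\hat g(z)\,e^{zx}+(M(z)-1)\,R(z,x),
\]
where $R(\cdot,x)$ is analytic in $\re z>-1/h$. In particular, $K1=1$.

Differentiating at a root $\rho$ shows that $K$ acts triangularly, with diagonal entries $\hat g(\rho)$, on the functions $x^je^{\rho x}$ with $j$ less than the multiplicity of $\rho$. Taken over all roots, these functions are linearly independent in $L^2(\pi)$. In the continuous case this holds because $\pi$ has a positive density near $0$. In the discrete case there are $\ell$ of them, where $\ell$ is the largest value of $\tau$. Their values on the support $\{1,\dots,\ell\}$ of $\pi$ form a nonsingular confluent Vandermonde matrix.

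Gram--Schmidt orthogonalization now gives orthonormal functions $f_i$, one for each root $\rho_i$, with $\langle Kf_i,f_i\rangle=\hat g(\rho_i)$. The sum of the squared moduli of these numbers is at most the squared Hilbert--Schmidt norm of $K$. This is Schur's inequality, and it reads
\begin{equation}\label{schur}
1+Z(2T)\le\iint k^2\,d\pi\,d\pi=1+\iint(k-1)^2\,d\pi\,d\pi .
\end{equation}

It remains to bound $G(a)$ for $0\le a\le2L$. In the continuous case,
\[
G(a)-1=\int_0^\infty h^{-2}e^{-y/h}\,(\delta U-m)(T-a,T-a+y]\,dy .
\]
Cutting the interval into $\lceil y/h\rceil$ windows gives $|G(a)-1|\le\cE(t)/(1-e^{-1})\le2\cE(t)$. In the discrete case, $G(a)=\delta U\{T-a\}$ for integer $a$, and the same bound holds. Since $Z$ is nonincreasing, (\ref{schur}) proves the first inequality.

For the second, let $x>t+L$ and $\nu:=\nu(x-t-L)$. Then $x-\tau_\nu\in[t,t+L]$ and
\[
U(x,x+y]=\Exp\bigl[U(x-\tau_\nu,x-\tau_\nu+y]\bigr].
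\]
Thus, the supremum that defines $\cE^+(t)$ is unchanged if it is taken over all $x\ge t$. As before, we obtain $k\le1+2\cE^+(t)$. Since $k\ge0$ and $\iint k\,d\pi\,d\pi=1$, the middle term of (\ref{schur}) is at most $1+2\cE^+(t)$.
\end{proof}

\noindent\underline{\textbf{Remark:}} Consider a sequence of distributions with $h\le L=o(t)$. Since $\Var[\tau]\le L\delta$, for every $\eps>0$ we have
\[
Z(t)\to0\ \Rightarrow\ \cE((1+\eps)t)\to0,\qquad \cE(t)\to0\ \Rightarrow\ Z((2+\eps)t)\to0 .
\]
Thus, the roots determine the time from which (\ref{classic}) holds to within a factor of two.

\section{Low-rate renewal theorems}\label{sec3}
In this section $\tau$ may be unbounded, and limits are taken along a sequence of triples $(F,t,h)$. The parameters $\eps,\lambda,\eta,A$ do not vary along the sequence. The second part of (\ref{A0}) is equivalent to
\[
\Lambda:=\delta^{-1}\,\Exp[\tau\min\{\tau/t,1\}]\longrightarrow0 .
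\]
It implies that $\delta=o(t)$ and, by (\ref{basic}), that $U[0,2t]=\calo(t/\delta)$. We also set $\chi:=\delta/\Exp[\tau\wedge h]$, so that $\|\delta U\|_{\mathbb R}\le2\chi$.

\subsection{Windows of arbitrary length}
The property that we wish to characterize is
\begin{equation}\label{B}
\|\delta U-m\|_{[\eps t,\,t]}\longrightarrow0\qquad\text{for every }\eps\in(0,1).
\end{equation}
In the discrete case it says that $\delta\,U\{s\}\to1$ uniformly over the integers $s$ in this range.

Let $F_\eps$ be the restriction of $F$ to $(\eps t,\infty)$, and let $U_\eta$ be the restriction of $U$ to $[0,\eta t]$. For $\lambda\in(0,1/2]$ we set
\[
M_\lambda(z):=\Exp[e^{z\tau};\,\tau\le\lambda t],\qquad Z_\lambda(u):=\sum_{\rho\notin\mathbb R:\ M_\lambda(\rho)=1}\omega(\rho)\,e^{-u\re\rho}.
\]

\begin{theorem}\label{main}
Suppose that (\ref{A0}) holds. Then (\ref{B}) holds if and only if, for every $\eps>0$,
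\begin{enumerate}
\item[(A1)] $Z_\lambda(\eps t)\to0$ for all sufficiently small $\lambda>0$, and
\item[(A2)] $\displaystyle\lim_{\eta\downarrow0}\,\limsup\,\|\delta\,F_\eps*U_\eta*U_\eta\|_{[0,t]}=0$.
\end{enumerate}
\end{theorem}

We first reduce to bounded interarrival times by exponential tilting. Fix $\lambda$ and let $L:=\lambda t$. Then
\begin{equation}\label{lind}
\Exp[\tau;\tau>L]\le\frac{\delta\Lambda}{\lambda},\qquad\Pro(\tau>L)=o\Bigl(\frac\delta t\Bigr),\qquad\Exp[\tau^2;\tau\le L]\le t\,\delta\Lambda .
\end{equation}
Let $\beta\ge0$ be the unique real solution of $M_\lambda(\beta)=1$. Since $1\ge\Pro(\tau\le L)+\beta\,\Exp[\tau;\tau\le L]$, we have $\beta t\to0$. The distribution
\[
F^\circ(dx):=e^{\beta x}1\{x\le L\}\,F(dx)
\]
therefore has mean $\delta^\circ\sim\delta$ and variance $o(\delta t)$. We mark the quantities of Section \ref{sec2} that refer to $F^\circ$ with a circle. The roots for $F^\circ$ are the numbers $\rho-\beta$ with $M_\lambda(\rho)=1$. If $V_\lambda:=\sum_{n\ge0}(F-F_\lambda)^{*n}$, then $U^\circ(dx)=e^{\beta x}V_\lambda(dx)$. Consequently,
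\begin{equation}\label{tilt}
\delta^\circ U^\circ=(1+o(1))\,\delta V_\lambda\ \text{ on }[0,2t],\qquad Z^\circ(u)=(1+o(1))\,Z_\lambda(u)\ \text{ for }u=\calo(t).
\end{equation}
Decomposing at the first interarrival time that exceeds $L$ gives
\begin{equation}\label{split}
0\le U-V_\lambda=V_\lambda*F_\lambda*U\le F_\lambda*U*U .
\end{equation}
Finally, Theorem \ref{bounds}(i) gives $Z^\circ(8L)\le2\cE^{\circ+}(L)$. Since $V_\lambda\le U$, this yields the a priori bound
\begin{equation}\label{apriori}
Z_\lambda(8\lambda t)=\calo(\chi).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
We first note that (A1) implies, for every $\eps\in(0,1)$ and all small $\lambda$,
\begin{equation}\label{small}
\|\delta V_\lambda-m\|_{[\eps t,t]}\longrightarrow0 .
\end{equation}
To see this, apply Theorem \ref{bounds}(ii) to $F^\circ$, with both $t$ and $b$ there equal to $\eps t/4$, and use (\ref{tilt}).

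\textit{Necessity.} Suppose that (\ref{B}) holds. Since $V_\lambda\le U$ and $[L,2L]\subset[\lambda t,t]$, it follows from (\ref{tilt}) that $\cE^{\circ+}(L)\to0$. Hence $Z_\lambda(8\lambda t)\to0$ for every $\lambda\le1/2$, which proves (A1).

By (\ref{B}) and (\ref{small}), for $\eps\in(0,1)$ and small $\lambda\le\eps$ we have $\|\delta(U-V_\lambda)\|_{[\eps t/2,t]}\to0$. The measure $F_\eps*U_\eta*U_\eta$ counts, in expectation, each renewal $\tau_n$ once for every $i\le n$ such that
\[
\tau_{i-1}\le\eta t,\qquad\tau_i-\tau_{i-1}>\eps t,\qquad\tau_n-\tau_i\le\eta t .
\]
When $\eta\le\eps$ there is at most one such $i$, so this measure is dominated by $U-V_\lambda$. It also vanishes on $[0,\eps t]$. This proves (A2) for $\eps<1$, and hence for all $\eps$.

\textit{Sufficiency.} For positive measures $Q$ on $(0,\infty)$ and $Q'$ on $[0,\infty)$ we have
\begin{equation}\label{conv}
\|Q*Q'\|_{[0,t]}\le\|Q\|_{[0,t]}\;Q'[0,2t].
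\end{equation}
Consider the blocks (\ref{blocks}) with $b=\eta t$, and let $Q'$ be the renewal measure of $(\tau_{\nu_j})_{j\ge0}$. Then $U=U_\eta*Q'$ and $Q'[0,2t]\le1+2/\eta$. Given $\lambda$, choose $\eta$ so that the upper limit in (A2), with $\eps=\lambda$, is finite. Applying (\ref{conv}) twice, we get
\[
\|\delta F_\lambda*U*U\|_{[0,t]}=\calo(1).
\]
Together with (\ref{split}) and (\ref{small}), this shows that $\|\delta U\|_{[\eps t,t]}=\calo(1)$ for every $\eps$. In particular, $\|\delta(U-U_\eta)\|_{[0,t]}=\calo(1)$ for every $\eta>0$.

We now use this bound to improve the previous one. Since $U*U\le U_\eta*U_\eta+2(U-U_\eta)*U$,
\[
\|\delta F_\lambda*U*U\|_{[0,t]}\le\|\delta F_\lambda*U_\eta*U_\eta\|_{[0,t]}+2\,\|\delta(U-U_\eta)\|_{[0,t]}\,\Pro(\tau>\lambda t)\,U[0,2t].
\]
The last term tends to $0$ by (\ref{lind}). Letting $\eta\downarrow0$ and using (A2), we see that the left-hand side tends to $0$. Now (\ref{B}) follows from (\ref{split}) and (\ref{small}).
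\end{proof}

\noindent\underline{\textbf{Remarks:}} (1) Given $h=o(t)$, assumption (\ref{A0}) is no restriction if the elementary renewal theorem, $\delta U[0,t]\sim t$, is to hold together with (\ref{B}). Indeed,
\[
\delta U[0,t]-t=\Exp[\tau_{\nu(t)}-t]\ge U[t-\eps t,t]\;\Exp[(\tau-\eps t)^+].
\]

\noindent(2) Condition (A2) is satisfied if, for every $\eps>0$,
\begin{equation}\label{jump}
t\,\Pro(\tau>\eps t)=o(\Exp[\tau\wedge h])\qquad\text{or}\qquad\sup_{s\ge\eps t}\Pro(s<\tau\le s+h)=\calo(h\delta/t^2).
\end{equation}
In the first case the norm in (A2) is at most $2\chi\,\Pro(\tau>\eps t)\,U[0,2t]=o(1)$. In the second its upper limit is $\calo(\eta^2)$, because $U[0,\eta t]\le(2+o(1))\eta t/\delta$. The second condition is the analogue of the one in Doney \cite{don}.

\subsection{A criterion in terms of the characteristic function}
Unless the windows are extremely short, (A1) can be read off from $\phi$. Let
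\[
\kappa(\theta):=\frac{|1-\phi(\theta)|}\delta,\qquad \Phi(u):=\frac u2\int_{\mathbb R}e^{-u\kappa(\theta)}\,\omega(i\theta)\,d\theta .
\]
The weight is $(1+h^2\theta^2)^{-1}$ in the continuous case. In the discrete case the integral is simply over $(-\pi,\pi]$.

\begin{theorem}\label{fourier}
Suppose that (\ref{A0}) holds and that $\chi=\calo(\Lambda^{-A})$ for some $A<\infty$. Then (A1) holds for every $\eps>0$ if and only if
\begin{equation}\label{C}
\Phi(\eps t)\longrightarrow1\qquad\text{for every }\eps>0 .
\end{equation}
\end{theorem}

For the proof we need to locate the roots that lie close to the imaginary axis. Fix $\lambda$, let $L=\lambda t$ and set $r:=\log(1/\Lambda)/(2L)$, so that $rt\to\infty$. We call a solution of $M_\lambda(\rho)=1$ \textit{slow} if $\re\rho\le r/4$, and we attach to it the interval $I_\rho:=\{\theta:|\theta-\im\rho|\le r/4\}$. The real root $\beta$ is eventually slow.

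\begin{lemma}\label{local}
Under (\ref{A0}), the following hold eventually.
\begin{enumerate}
\item[(i)] The slow roots are simple, and their intervals are disjoint.
\item[(ii)] Uniformly over slow $\rho$ and $\theta\in I_\rho$,
\[
(1-\phi(\theta))/\delta=(1+o(1))(\rho-i\theta)+o(1/t).
\]
\item[(iii)] If $\kappa(\theta)\le r/9$, then $\theta\in I_\rho$ for some slow $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\theta$ \textit{good} if $\Exp[1-\cos\theta\tau;\tau\le L]\le2r\delta$. If $\theta$ is good and $|z-i\theta|\le r$, then (\ref{lind}) and the Cauchy--Schwarz inequality give
\begin{align*}
|M_\lambda'(z)-\delta|&\le\Exp[\tau;\tau>L]+\Exp\bigl[\tau|e^{i\theta\tau}-1|;\tau\le L\bigr]+\Exp\bigl[\tau|e^{(z-i\theta)\tau}-1|;\tau\le L\bigr]\\
&\le\delta\,\bigl(\Lambda/\lambda+2\sqrt{rt\Lambda}+rt\Lambda e^{rL}\bigr)=o(\delta),
\end{align*}
since $e^{rL}=\Lambda^{-1/2}$. Hence, uniformly over good $\theta$,
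\begin{equation}\label{affine}
M_\lambda(z)-M_\lambda(z')=(1+o(1))\,\delta\,(z-z'),\qquad|z-i\theta|\le r,\quad|z'-i\theta|\le r .
\end{equation}
The point $0$ is good. If $\rho=\gamma+i\theta$ is slow, then $\gamma\ge0$, and $\theta$ is good because
\[
\Exp[e^{\gamma\tau}(1-\cos\theta\tau);\tau\le L]=M_\lambda(\gamma)-1\le M_\lambda(\gamma)-M_\lambda(0)\le2\delta\gamma .
\]
By (\ref{affine}), $\rho$ is simple and is the only root within distance $r$ of $i\theta$. This proves (i). Since $|M_\lambda(i\theta)-\phi(\theta)|\le\Pro(\tau>L)=o(\delta/t)$ for all real $\theta$, (\ref{affine}) also proves (ii).

If $\kappa(\theta)\le r/9$, then $\theta$ is good and $|M_\lambda(i\theta)-1|\le r\delta/8$. By (\ref{affine}) and Rouch\'e's theorem, there is a root within distance $r/4$ of $i\theta$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{fourier}]
Let $u=\eps t$. It suffices to show that, for all small $\lambda$,
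\begin{equation}\label{sandwich}
\tfrac13Z_\lambda(2u)-o(1)\le\Phi(u)-1\le3Z_\lambda(u/2)+o(1).
\end{equation}
In the discrete case we take $\theta$ and $\im\rho$ modulo $2\pi$, so that $\omega\equiv1$.

We begin with a crude bound. Let $g(x):=h^{-1}e^{-x/h}1\{x>0\}$ in the continuous case and $g:=1_{\{0\}}$ in the discrete case. The function $g*\sum_{n\ge0}(1-\delta/t)^nF^{*n}$ has $m$-integral $t/\delta$, and by (\ref{basic}) it is bounded by $4\chi/\delta$. Since $|1-(1-\delta/t)\phi|\le(\delta/t)(1+t\kappa)$, Plancherel's theorem gives
\[
t\int\frac{\omega(i\theta)\,d\theta}{(1+t\kappa(\theta))^2}\le8\pi\chi .
\]
By Lemma \ref{local}(iii), the points outside the intervals $I_\rho$ therefore contribute to $\Phi(u)$ at most
\[
\calo(\chi\,e^{-ur/18})=\calo(\chi\,\Lambda^{\eps/(36\lambda)}).
\]
By (\ref{apriori}), the roots that are not slow contribute to $Z_\lambda(2u)$ at most
\[
e^{-(2u-8L)r/4}\,Z_\lambda(8L)=\calo(\chi\,\Lambda^{\eps/(4\lambda)-1}).
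\]
Both quantities tend to $0$ when $\lambda$ is small.

Now let $\rho$ be slow. We have $|\log(\omega(i\theta)/\omega(\rho))|\le2h|\rho-i\theta|$ and $h=o(u)$. By Lemma \ref{local}(ii), the contribution of $I_\rho$ to $\Phi(u)$ is, uniformly in $\rho$,
\[
(1+o(1))\,\omega(\rho)\,\frac u2\int_{I_\rho}e^{-(1+o(1))u|\rho-i\theta|}\,d\theta .
\]
For $\rho=\beta$ this tends to $1$. In general, $|\rho-i\theta|$ lies between $1/\sqrt2$ times and $1$ times $\re\rho+|\theta-\im\rho|$. Hence the contribution lies between $\frac13\omega(\rho)e^{-2u\re\rho}$ and $3\,\omega(\rho)e^{-u\re\rho/2}$. Summing over the disjoint intervals proves (\ref{sandwich}).
\end{proof}

Under a moment condition of the kind used in \cite{fel}, we obtain a fully explicit answer.

\begin{corollary}\label{moment}
Suppose that $\delta=o(t)$, $\Exp[\tau^{p+1}]=\calo(\delta^{p+1})$ for some $p>0$, $h\le\delta$ and $\delta(\delta/t)^p=o(h)$. Then (\ref{B}) holds if and only if (\ref{C}) does.
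\end{corollary}

\begin{proof}
We have $\Lambda=\calo((\delta/t)^{p\wedge1})$. The moment condition keeps $\Pro(\tau\ge\delta/2)$ away from $0$, so $\Exp[\tau\wedge h]=\Theta(h)$ and $\chi=\calo((t/\delta)^p)$. Finally, $t\,\Pro(\tau>\eps t)=\calo(\delta(\delta/t)^p)=o(h)$, so (\ref{jump}) holds. Theorems \ref{main} and \ref{fourier} now apply.
\end{proof}

\noindent\underline{\textbf{Remarks:}} (1) Some restriction on $h$ is needed in Theorem \ref{fourier}. The exponential distribution satisfies (\ref{B}) for every $h$, whereas $\Phi(u)\ge\pi ue^{-u/\delta}/(2h)$.

\smallskip
\noindent(2) Condition (A2) does not follow from (A1). In the discrete case, take the geometric distribution with mean $\delta_0\to\infty$, let $t=\delta_0^{3/2}$, and mix in an atom of mass $2/\delta_0$ at $\lfloor t/2\rfloor$. Then $\delta\sim\delta_0$, $\Lambda=\calo(\delta^{-1/2})$, and $\phi$ changes by $o(\delta/t)$. Thus (\ref{C}) and (A1) persist, but the atom violates (\ref{B}).

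\subsection{Windows of the order of the mean}
When $h$ is comparable to $\delta$, we can describe $U$ near the single time $t$, whether or not Blackwell's theorem holds.

\begin{theorem}\label{macro}
Suppose that $\tau/\delta$ is uniformly integrable and $\delta=o(t)$. Let $n:=\lfloor t/\delta\rfloor$.
\begin{enumerate}
\item[(i)] $U(t,t+a\delta]\to a$ for every $a>0$ if and only if (\ref{N}) holds. In that case $U(t+\delta\,\cdot)$ converges vaguely to Lebesgue measure on $\mathbb R$.
\item[(ii)] Every subsequence has a further subsequence along which either (\ref{N}) holds, or there is $d=\Theta(\delta)$ such that $\liminf|\phi(2\pi/d)|^n>0$ and
\begin{equation}\label{wrap}
\int f\Bigl(\frac{x-t}\delta\Bigr)U(dx)=\frac d\delta\sum_{j\in\mathbb Z}\Exp\Bigl[f\Bigl(\frac{\tau_n+jd-t}\delta\Bigr)\Bigr]+o(1)
\end{equation}
for every continuous $f$ with compact support.
\item[(iii)] If $\Exp[\tau^2]=\calo(\delta^2)$, then (\ref{N}) is equivalent to
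\begin{equation}\label{lattice}
\frac t\delta\,\Exp\bigl[\dist(\tau/d,\mathbb Z)^2\bigr]\longrightarrow\infty\qquad\text{for every sequence }d=\Theta(\delta).
\end{equation}
\end{enumerate}
\end{theorem}

In words, the only alternative to Blackwell's theorem is that $U$ looks like the law of $\tau_n$ wrapped around a circle.

\begin{proof}
By rescaling we may assume that $\delta=1$. We work in the continuous case with $h=1$ and $\lambda=1/20$. Uniform integrability gives (\ref{A0}) and $\chi=\calo(1)$. It also gives a constant $c>0$ such that
\begin{equation}\label{origin}
|1-\phi(\theta)|\ge|\theta|/2\qquad\text{for }|\theta|\le c .
\end{equation}
All the measures involved have uniformly bounded mass on unit intervals. It therefore suffices to consider test functions $f$ with compact support and three continuous derivatives.

By (\ref{lind}) and (\ref{split}), $\|U-V_\lambda\|_{[0,3t/2]}\le2\chi\,\Pro(\tau>L)\,U[0,2t]\to0$. By (\ref{Wbound}) and (\ref{apriori}), $\|W^\circ\|_{[t/2,\infty)}=\calo(1)$. Lemma \ref{compare}, with $b=L$, then gives $\|\delta^\circ U^\circ-W^\circ\|_{[3t/4,\infty)}\to0$. Applying (\ref{trace}) to $W^\circ$ and the function $f(x-t)e^{-\beta x}$, we obtain
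\begin{equation}\label{expand}
\int f(x-t)\,U(dx)=\sum_{M_\lambda(\rho)=1}e^{-\rho t}\hat f(\rho)+o(1).
\end{equation}
The terms of this sum are $\calo(|1+\rho|^{-3}e^{-0.9\,t\re\rho})$. By (\ref{apriori}), the roots outside the box
\[
B_A:=\{z:\ \re z\le A/t,\ |\im z|\le A\}
\]
contribute $\calo(1/A)$, uniformly along the sequence.

Call a bounded real sequence $\theta$ \textit{resonant} if $|1-\phi(\theta)|=\calo(1/t)$. By Lemma \ref{local}, a resonant $\theta$ eventually lies in the interval of exactly one slow root, and this root is
\begin{equation}\label{root}
\rho(\theta)=i\theta+1-\phi(\theta)+o(1/t).
\end{equation}
Conversely, any sequence of roots $\rho\in B_A$ has resonant imaginary parts and satisfies $\rho=\rho(\im\rho)$. Expanding $\Exp[(1-e^{i\theta\tau})(1-e^{i\theta'\tau})]$ and using the Cauchy--Schwarz inequality gives
\[
|1-\phi(\theta+\theta')|\le2|1-\phi(\theta)|+2|1-\phi(\theta')| .
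\]
Thus, the resonant sequences form a group. By (\ref{origin}), two of them that differ by at most $c$ differ by $\calo(1/t)$, and so they eventually have the same root.

If (\ref{N}) holds, it follows that $\beta=\rho(0)$ is eventually the only root in $B_A$. Letting $A\to\infty$ in (\ref{expand}) gives $\int f(x-t)U(dx)\to\int f$. This proves sufficiency in (i).

For (ii), pass to a subsequence along which $t\inf_J|1-\phi|$ converges in $[0,\infty]$ for every open interval $J$ with rational endpoints. Let $\Gamma$ be the set of limits of convergent resonant sequences. If a point is such a limit along a further subsequence, then the above limits are bounded over all $J$ containing it, so the point belongs to $\Gamma$. The set $\Gamma$ is a group, and by (\ref{origin}) it meets $(-c,c)$ only at $0$. If $\Gamma=\{0\}$, then (\ref{N}) holds.

Otherwise $\Gamma=\alpha\mathbb Z$ for some $\alpha>0$. Choose any resonant sequence $\theta\to\alpha$. Eventually every root in $B_A$ is one of the distinct roots $\rho(k\theta)$, $|k|\le A/\alpha$. Indeed, the imaginary parts of any other roots in $B_A$ would have a limit point $k\alpha$, and along the corresponding subsequence these roots would equal $\rho(k\theta)$. By (\ref{root}),
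\[
e^{-t\rho(k\theta)}=e^{-ik\theta t}\phi(k\theta)^n+o(1),
\]
and $|\phi(\theta)|^n$ stays away from $0$. Letting $A\to\infty$ in (\ref{expand}), we get
\[
\int f(x-t)\,U(dx)=\sum_{k\in\mathbb Z}e^{-ik\theta t}\,\phi(k\theta)^n\,\hat f(ik\theta)+o(1).
\]
By Poisson summation, this is (\ref{wrap}) with $d=2\pi/\theta$.

If (\ref{N}) fails, then the second alternative of (ii) occurs along some subsequence. Any vague limit point of $U(t+\cdot)$ along it is periodic and has a nonzero first Fourier coefficient. It cannot agree with Lebesgue measure on $(0,\infty)$, which proves necessity in (i).

For (iii), let $\psi:=1-\re\phi$. The expectation in (\ref{lattice}) lies between two constant multiples of $\psi(2\pi/d)$. Since $\psi\le|1-\phi|$, (\ref{lattice}) implies (\ref{N}). Conversely, suppose that $\psi(\theta)=\calo(1/t)$ along a subsequence, with $\theta=\Theta(1)$. Then $|\im\phi(\theta)|\le\sqrt{2\psi(\theta)}=\calo(t^{-1/2})$. Since $\Exp[\tau^2]=\calo(1)$, we have $\phi'=i+o(1)$ within distance $\calo(t^{-1/2})$ of $\theta$. Hence $\im\phi(\theta')=0$ for some $\theta'=\theta+\calo(t^{-1/2})$, and
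\[
|1-\phi(\theta')|=\psi(\theta')\le2\psi(\theta)+(\theta'-\theta)^2\,\Exp[\tau^2]=\calo(1/t).
\]
Thus (\ref{N}) fails.
\end{proof}

\noindent\underline{\textbf{Remarks:}} (1) For a weakly compact, uniformly integrable family of non-arithmetic distributions on $(0,\infty)$, the infimum in (\ref{N}) is bounded away from $0$. This recovers the uniform Blackwell theorem for such families \cite{wan,bor,tsi}.

\smallskip
\noindent(2) Under the assumptions of Theorem \ref{macro} and (\ref{N}), the overshoot has its classical limit law. For every $y\ge0$,
\[
\Pro(\tau_{\nu(t)}-t>y\delta)=\int_{[0,t]}\Pro(\tau>y\delta+t-x)\,U(dx)=\frac1\delta\int_{y\delta}^\infty\Pro(\tau>x)\,dx+o(1).
\]
Indeed, the integrand is monotone, so vague convergence handles the range $t-x\le A\delta$. The rest is small by (\ref{basic}) and uniform integrability.

\subsection{The case of random walks}
Criterion (\ref{N}) also applies in the large-drift setting of \cite{fel}, where the increments may be negative.

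\begin{corollary}
Let $(\tau_n)$ be a random walk with drift $\delta>0$ such that $|\tau|/\delta$ is uniformly integrable and $\delta=o(t)$. Then $U(t+\delta\,\cdot)$ converges vaguely to Lebesgue measure on $\mathbb R$ if and only if (\ref{N}) holds.
\end{corollary}

\begin{proof}
Let $\delta=1$. The strong law of large numbers holds uniformly over uniformly integrable families \cite{chu}, so $Y:=\min_{k\ge0}\tau_k$ is tight. Since $\Pro(\tau\ge1/2)$ stays away from $0$, for a suitable fixed $j$ we have
\[
q:=\Pro(\tau_k>0\text{ for all }k\ge1)\ge\Pro(\tau\ge1/2)^j\,\Pro(Y>-j/2)\ge c>0 .
\]
Let $H$ be the first strict ascending ladder height, with characteristic function $\phi_+$ and renewal measure $U_+$. Let $F_-$ be the law of the first weak descending ladder height, which has mass $1-q$, and let $\phi_-$ be its Fourier transform. By duality and the Wiener--Hopf factorization (\cite{asm}, Chapter VIII), the ascending ladder epoch has mean $1/q$, the law of $Y$ is $q\sum_{k\ge0}F_-^{*k}$, and
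\[
1-\phi=(1-\phi_+)(1-\phi_-),\qquad U=U_+*\sum_{k\ge0}F_-^{*k},\qquad U_+=U-U*F_- .
\]
Wald's identity gives $\Exp[H]=1/q$ and $\Pro(H>y)\le\Pro(\tau>y)/q$, so Theorem \ref{macro} applies to $H$. Since $c\le|1-\phi_-|\le2$, condition (\ref{N}) is the same for $\tau$ and for $H$.

The measures $F_-$ and $\sum_kF_-^{*k}$ are tight and have bounded mass, while $U_+$ and $U$ have bounded mass on unit intervals. The last two identities therefore show that $U(t+\cdot)$ tends to Lebesgue measure if and only if $U_+(t+\cdot)/q$ does.
\end{proof}

\section{Level-triggered sampling}\label{sec4}
Let $S_k:=X_1+\dots+X_k$, where the $X_i$ are i.i.d.\ with a fixed distribution, mean $\mu>0$ and variance $\sigma^2\in(0,\infty)$. The sampling times of \cite{fel} are
\[
\tau_n:=\inf\{k>\tau_{n-1}:\ S_k-S_{\tau_{n-1}}\ge\Delta\}.
\]
It is well known (\cite{gut}, Chapter 3) that, as $\Delta\to\infty$,
\begin{equation}\label{gut}
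\delta=\frac\Delta\mu+\calo(1),\qquad v:=\Var[\tau]\sim\frac{\sigma^2}{\mu^2}\,\delta,\qquad\frac{\tau-\delta}{\sqrt v}\overset{\mathcal D}\longrightarrow\mathcal N(0,1).
\end{equation}

\begin{theorem}\label{level}
Let $\Delta,t\to\infty$ with $\delta=o(t)$.
\begin{enumerate}
\item[(i)] $U(t,t+a\delta]\to a$ for every $a>0$ if and only if $t/\delta^2\to\infty$.
\item[(ii)] If $\sigma^2t/(\mu\delta)^2\to w\in(0,\infty)$, then for every $a>0$,
\[
U(t,t+a\delta]=\int_{t/\delta}^{t/\delta+a}\Bigl(1+2\sum_{k\ge1}e^{-2\pi^2k^2w}\cos(2\pi kx)\Bigr)dx+o(1).
\]
\item[(iii)] Suppose that $X_1$ is non-lattice, i.e., $|\Exp[e^{i\theta X_1}]|<1$ for $\theta\ne0$. Then
\[
\max_{s\in\mathbb Z\cap[\eps t,t]}\bigl|\delta\,\Pro(s\text{ is a sampling time})-1\bigr|\longrightarrow0\quad\text{for every }\eps\in(0,1)
\]
if and only if $t/\delta^2\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\tau'$ be an independent copy of $\tau$ and let $d=\Theta(\delta)$. Since $\sqrt v=o(d)$, (\ref{gut}) gives
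\[
4\,\Exp[\dist(\tau/d,\mathbb Z)^2]\ge\Exp[\dist((\tau-\tau')/d,\mathbb Z)^2]\ge c\,v/d^2 .
\]
On the other hand, $\Exp[\dist(\tau/\delta,\mathbb Z)^2]\le v/\delta^2$. Thus (\ref{lattice}) holds if and only if $tv/\delta^3\to\infty$, that is, $t/\delta^2\to\infty$.

(ii) Since $\tau/\delta\to1$ in probability, the group $\Gamma$ in the proof of Theorem \ref{macro} is contained in $2\pi\mathbb Z$. Since $|1-\phi(2\pi/\delta)|\le2\pi^2v/\delta^2=\calo(\delta/t)$, we may take $d=\delta$ in (\ref{wrap}). By (\ref{gut}), $(\tau-\delta)^2/v$ is uniformly integrable. Lindeberg's theorem therefore gives $(\tau_n-n\delta)/\delta\to\mathcal N(0,w)$ in distribution. The integrand in (ii) is the density of this normal law wrapped modulo one.

(iii) Necessity follows by summing over $(t/2,t/2+a\delta]$ and applying (i). For sufficiency, Corollary \ref{moment} applies in the discrete case with $p=1$, so we only need to verify (\ref{C}). We first show that
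\begin{equation}\label{aper}
1-|\phi(\theta)|\ge c\min\{1,v\theta^2\},\qquad|\theta|\le\pi .
\end{equation}
For $v\theta^2\le1$, this follows from $1-|\phi(\theta)|^2=\Exp[1-\cos\theta(\tau-\tau')]$ and (\ref{gut}). For the other values of $\theta$ we use a local limit theorem for $\tau$. Results of this kind are known \cite{lal}, and we include a short proof of the form we need.

Let $\varphi$ be the standard normal density. Stone's theorem \cite{sto} states that, for each $y>0$ and uniformly in $x$,
\[
\sigma\sqrt k\;\Pro(x\le S_k<x+y)=y\,\varphi\Bigl(\frac{x-k\mu}{\sigma\sqrt k}\Bigr)+o(1)\qquad\text{as }k\to\infty .
\]
In particular, the left-hand side is $\calo(1+y)$. Fix $j\ge1$. The event $\{\tau=k\}$ implies that $\max_{k-j\le i<k}S_i<\Delta\le S_k$. Given the last $j$ increments, this confines $S_{k-j}$ to an interval. By Kac's formula $\Exp[\max_{0\le i\le j}S_i]=\sum_{i=1}^j\Exp[S_i^+]/i$, the mean length of this interval is
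\[
a_j:=\Exp\Bigl[\bigl(S_j-\max_{0\le i<j}S_i\bigr)^+\Bigr]=\frac{\Exp[S_j^+]}j .
\]
Set $q_k:=v^{-1/2}\varphi((k-\delta)/\sqrt v)$. Dominated convergence gives $\Pro(\tau=k)\le(a_j/\mu+o(1))\,q_k$, uniformly over $|k-\delta|\le A\sqrt v$. Now $a_j\to\mu$ as $j\to\infty$, $\Pro(|\tau-\delta|>A\sqrt v)\le A^{-2}$, and $\sum_kq_k\to1$. It follows that $\sum_k|\Pro(\tau=k)-q_k|\to0$. Hence $|\phi(\theta)|=e^{-v\theta^2/2}+o(1)$ uniformly on $[-\pi,\pi]$, which completes the proof of (\ref{aper}).

Since $|\phi(\theta)-e^{i\theta\delta}|\le\min\{2,v\theta^2/2\}$, (\ref{aper}) implies, with a new constant $c>0$,
\[
|1-\phi(\theta)|\ge c\,\bigl(|1-e^{i\theta\delta}|+\min\{1,v\theta^2\}\bigr),\qquad|\theta|\le\pi .
\]
Let $u=\eps t$, and split the integral $\Phi(u)$ over the ranges $|\theta\delta-2\pi k|\le\pi$, $|k|\le\delta$. The range $k=0$ contributes $1+o(1)$ by dominated convergence, since $u\kappa(x/u)\to|x|$ for every $x$. The other ranges contribute at most a constant times
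\[
\sum_{1\le k\le\delta}\exp\Bigl(-c\,\frac u\delta\min\Bigl\{1,\frac{vk^2}{\delta^2}\Bigr\}\Bigr)\le\delta e^{-cu/\delta}+\sum_{k\ge1}e^{-ck^2uv/\delta^3}.
\]
This tends to $0$ when $t/\delta^2\to\infty$, which proves (\ref{C}).
\end{proof}

\noindent\underline{\textbf{Remark:}} The distribution-free one-bit estimator of \cite{fel} is shown there to be asymptotically efficient when $\sqrt t\ll\delta\ll t$. By Theorem \ref{level}, Blackwell's theorem fails throughout this range. The transmissions that this estimator uses are therefore not approximately stationary, even though their number tends to infinity.

\section{Conclusions}\label{sec5}
Under the Lindeberg-type condition (\ref{A0}), we characterized the arrays of renewal processes for which the theorems of Blackwell and of Erd\H{o}s, Feller and Pollard hold at all times proportional to the horizon. Two questions are not settled here. We do not know whether the factor of two between the times in the two parts of Theorem \ref{bounds} can be reduced. Also, for random walks with negative increments we have treated only windows of the order of the drift.

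\end{document}
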